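\documentclass[11pt]{article}

\usepackage{amssymb,amsmath,amsthm}

\def\R{{\mathbb R}}
\def\Rp{{\mathbb R_+^2}}
\def\eps{{\varepsilon}}
\def\ind{{\mathbf 1}}

\newtheorem{lem}{Lemma}
\newtheorem{thm}[lem]{Theorem}
\newtheorem{cor}[lem]{Corollary}
\newtheorem{defi}[lem]{Definition}

\title{Isoperimetric problem for exponential measure:\\ all norms on the plane, and linear stability\\ for the $\ell_1$-metric in all dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
For every norm on the plane we find the isoperimetric function of the product exponential measure on the quadrant, together with extremal sets of every measure. For the $\ell_1$-metric on $\R_+^n$, $n\ge2$, we show that the boundary measure of a set exceeds that of the appropriate simplex, or complement of a simplex, by at least a constant times the measure of their symmetric difference. This persists for all $\ell_1$-radial densities close enough to the exponential one, which need be neither product nor log-concave. The constant and the required closeness depend on $n$ and on the measure of the set.
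\end{abstract}

\section{Introduction and main results}

Let $\mu$ be a Borel probability measure on a metric space. Write $A^h$ for the set of points at distance less than $h$ from a Borel set $A$, and let
\[
\mu^+(A):=\liminf_{h\to0+}\frac{\mu(A^h)-\mu(A)}{h}
\]
be the boundary measure of $A$. The isoperimetric problem asks for \emph{extremal} sets, those which minimise $\mu^+(A)$ when $\mu(A)$ is prescribed.

The classical answers are caps on the sphere and half-spaces in Gauss space (see \cite[Chapter 2]{Led}). For distances of $\ell_1$ type, the discrete cube was treated by Harper \cite{Har} and the grid by Bollob\'as and Leader \cite{BL}.

We study the measure $\nu$ with density $e^{-\|x\|_1}$ on $\R_+^n=[0,\infty)^n$. Complements and neighbourhoods are taken in $\R_+^n$, and a \emph{simplex} always means a set $\{x\in\R_+^n:\|x\|_1\le t\}$. Bobkov \cite{Bob} showed that for the $\ell_\infty$-metric cubes are extremal among down-sets. Strzelecka \cite{Str} proved that for $n=2$ and the $\ell_1$-metric, simplices of measure at least $\frac12$ and their complements are extremal among all Borel sets, and conjectured the same for every $n$. In the Euclidean plane, the curves of constant weighted curvature for a log-linear density were classified by Hieu and Nam \cite{HN}.

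We improve Strzelecka's theorem in two directions. The first is that on the plane the norm may be arbitrary.

\begin{defi}
Let $\|\cdot\|$ be a norm on $\R^2$ with closed unit ball $K$. Put
\[
\alpha:=\min\{\|e_1\|^{-1},\|e_2\|^{-1}\},\qquad M:=\max\{x+y:(x,y)\in K\cap\Rp\}.
\]
For $0\le\sigma\le M$ let $a(\sigma)$ and $b(\sigma)$ be the least values of $x$ and of $y$, respectively, on the segment $\{(x,y)\in K\cap\Rp:x+y=\sigma\}$. For $\lambda>-\alpha$ put
\[
T(\lambda):=\frac{M}{\lambda+M}+\int_\alpha^M\frac{a(\sigma)+b(\sigma)}{(\lambda+\sigma)^2}\,d\sigma,
\qquad C(\lambda):=(\lambda+M)e^{-T(\lambda)},
\]
and let $C(-\alpha):=0$. For $-\alpha<\lambda\le0$ let $D_\lambda$ be the set of $(x,y)\in\Rp$ with $x+y\le T(\lambda)$ and
\[
x\ge\int_0^{x+y}a'\big(C(\lambda)e^s-\lambda\big)\,ds,\qquad
y\ge\int_0^{x+y}b'\big(C(\lambda)e^s-\lambda\big)\,ds.
\]
\end{defi}

The functions $a,b$ are continuous, convex and non-decreasing. They vanish on $[0,\alpha]$ and satisfy $a(\sigma)+b(\sigma)\le\sigma$. In particular the sets $D_\lambda$ are convex.

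\begin{thm}\label{thm_plane}
Equip $\Rp$ with the metric of an arbitrary norm and let $0<v\le\frac12$. Every Borel set $A\subset\Rp$ with $\nu(A)\in\{v,1-v\}$ satisfies
\begin{equation}\label{isoper}
\nu^+(A)\ge\Phi(v):=\min_{-\alpha\le\lambda\le0}\big(C(\lambda)-\lambda v\big).
\end{equation}
Equality holds for some set of measure $1-v$ and for its complement. One can take $D_\lambda$ if the minimum is attained at $\lambda>-\alpha$, and the intersection of $\Rp$ with a half-plane if it is attained at $-\alpha$.
\end{thm}

For the $\ell_1$-norm we have $\alpha=M=1$ and $D_\lambda$ is a simplex, which is the theorem of \cite{Str}. For the $\ell_\infty$-norm $D_\lambda$ is a square. Between these two cases we get the following.

\begin{cor}\label{cor_p}
For the $\ell_p$-metric on $\Rp$, $1<p<\infty$, and any prescribed measure in $(0,1)$, one of the sets $D_\lambda$ or its complement is extremal, and
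\[
C(\lambda)=(\lambda+2^{1-1/p})\exp\Big(-2\int_0^{2^{-1/p}}\frac{du}{\lambda+u+(1-u^p)^{1/p}}\Big),\qquad\lambda>-1.
\]
\end{cor}

In the second direction we keep the $\ell_1$-metric, allow any dimension, and prove stability with respect to both the set and the measure.

\begin{defi}
A probability measure on $\R_+^n$ is $\eps$-exponential if it has a density $\rho(\|x\|_1)$, where $\rho$ is of class $C^1$ on $[0,1/\eps]$ and
\[
|\rho(r)-e^{-r}|+|\rho'(r)+e^{-r}|\le\eps\qquad\text{for }0\le r\le1/\eps.
\]
\end{defi}

\begin{thm}\label{thm_stab}
Let $n\ge2$ and $0<v<1$, and equip $\R_+^n$ with the $\ell_1$-metric. There are $\eps,c>0$, depending only on $n$ and $v$, such that for every $\eps$-exponential measure $\mu$ and every Borel set $A$ with $\mu(A)=v$,
\begin{equation}\label{stab}
\mu^+(A)\ge\mu^+(B)+c\,\mu(A\triangle B).
\end{equation}
Here $B$ has measure $v$. It is a simplex if $v>\frac12$, the complement of a simplex if $v<\frac12$, and whichever of the two makes $\mu(A\triangle B)$ smaller if $v=\frac12$.
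\end{thm}

The conjecture of \cite{Str} is the case $\mu=\nu$ with the last term dropped. That term shows that there are no other extremal sets, up to null sets. It is linear, whereas the corresponding sharp terms for the Euclidean and Gaussian inequalities are quadratic \cite{FMP,BBJ}. The exponent $1$ cannot be lowered: for the sets $\{\|x\|_1+sx_1\le t_s\}$ of $\nu$-measure $v\ge\frac12$, the excess of boundary measure is $O(s)$ as $s\to0+$, and the symmetric difference has measure of order $s$. Our constants come from a compactness argument and are not explicit.

A dilation by the factor $\beta$ gives exact solutions for two families of dependent laws. The first contains the $n$-dimensional marginals of the uniform measure on a high-dimensional simplex.

\begin{cor}
Let $n\ge2$, $0<v<1$, and let $\beta\ge\beta_0(n,v)$ be large. Consider the $\ell_1$-metric and the probability measure on $\R_+^n$ with density proportional to $(1-\|x\|_1)_+^\beta$ or to $(1+\|x\|_1)^{-\beta}$. Then the sets $B$ of Theorem \ref{thm_stab} are extremal, and up to null sets they are the only extremal sets of measure $v$.
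\end{cor}

Section \ref{sec_plane} contains the proof of Theorem \ref{thm_plane}. We reduce it to a single curve, which we calibrate by a vector field chosen according to the largest value of $x+y$ on the curve. In Section \ref{sec_stab} we first prove \eqref{stab} near a simplex (Lemma \ref{lem_local}), slicing by the level sets of $\|x\|_1$ as in \cite{Str}. Next we treat sets which are monotone in each variable (Lemmas \ref{lem_mon}--\ref{lem_comp}). A second variation argument and compactness then give the general case.

\section{Proof of Theorem \ref{thm_plane}}\label{sec_plane}

We begin with a relaxation used in both proofs. Let $\mu$ be an absolutely continuous probability measure on $\R_+^n$, and let $\|\cdot\|_*$ be dual to the norm which defines the metric. Put
\[
P_\mu(A):=\inf\liminf_{N\to\infty}\int\|\nabla f_N\|_*\,d\mu,
\]
where the infimum is over smooth compactly supported $f_N:\R^n\to[0,1]$ tending to $\ind_A$ in $L^1(\mu)$. Mollifying and cutting off, we see that all Lipschitz $f_N:\R^n\to[0,1]$ may be allowed. If $\mu^+(A)<\infty$, the functions $(1-\operatorname{dist}(\cdot,A)/h)_+$ tend to $\ind_A$ in $L^1(\mu)$. Hence
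\begin{equation}\label{relax}
P_\mu(A^c)=P_\mu(A)\le\mu^+(A).
\end{equation}

In the rest of this section $n=2$. By symmetry we assume $\|\alpha e_1\|=1$. A supporting line of $K$ at $\alpha e_1$ has the form $x+\tau y=\alpha$, and $|\tau|\le1$ because $\pm\alpha e_2\in K$. Since $(\sigma-b(\sigma),b(\sigma))\in K$, this gives
\begin{equation}\label{b_low}
b(\sigma)\ge(\sigma-\alpha)/2.
\end{equation}
With $w:=M-a(M)-b(M)\ge0$, integration by parts yields
\begin{equation}\label{T_alt}
T(\lambda)=\frac{w}{\lambda+M}+\int_\alpha^M\frac{a'(\sigma)+b'(\sigma)}{\lambda+\sigma}\,d\sigma.
\end{equation}

\begin{lem}\label{lem_C}
\begin{enumerate}
\item[(i)] $T$ is a decreasing bijection of $(-\alpha,\infty)$ onto $(0,\infty)$, and $C$ is continuous on $[-\alpha,\infty)$.
\item[(ii)] $C(\lambda)\ge\lambda$ for all $\lambda\ge-\alpha$.
\item[(iii)] $C(\lambda)\ge C(-\lambda)+\lambda$ for $0\le\lambda\le\alpha$. In particular $C'(0)\ge\frac12$.
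\end{enumerate}
\end{lem}

\begin{proof}
For (i) we only need $T(\lambda)\to\infty$ as $\lambda\downarrow-\alpha$. This is clear if $M=\alpha$, and follows from \eqref{b_low} if $M>\alpha$. For $\lambda>0$ we have
\[
T(\lambda)\le\frac M{\lambda+M}+\int_0^M\frac{\sigma\,d\sigma}{(\lambda+\sigma)^2}=\log\frac{\lambda+M}{\lambda},
\]
which proves (ii).

In (iii) we may assume $0<\lambda<\alpha$. For $\lambda<m\le M$ put
\[
T_\pm(m):=\frac m{m\pm\lambda}+\int_\lambda^m\frac{a(\sigma)+b(\sigma)}{(\sigma\pm\lambda)^2}\,d\sigma,\qquad C_\pm(m):=(m\pm\lambda)e^{-T_\pm(m)}.
\]
Then $C_\pm(M)=C(\pm\lambda)$ and $C_\pm'(m)=(m-a(m)-b(m))e^{-T_\pm(m)}/(m\pm\lambda)$. With $z:=\log\frac{m+\lambda}{m-\lambda}$ we have
\[
T_-(m)-T_+(m)\ge\frac{2m\lambda}{m^2-\lambda^2}=\sinh z\ge z.
\]
Thus $C_+-C_-$ is non-decreasing. Its limit as $m\downarrow\lambda$ is $2\lambda e^{-1/2}>\lambda$.
\end{proof}

Write $\hat\nu(A):=\min\{\nu(A),1-\nu(A)\}$. For a curve $\Gamma$ with unit normal $\mathbf n$ put
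\[
L(\Gamma):=\int_\Gamma\|\mathbf n\|_*\,e^{-x-y}\,d\mathcal H_1.
\]

\begin{lem}\label{lem_curve}
Let $\Gamma\subset\Rp\setminus\{0\}$ be a rectifiable simple curve which is either closed and disjoint from the axes, or an arc meeting the axes exactly at its two ends. If $D$ is the bounded component of $\Rp\setminus\Gamma$, then $L(\Gamma)\ge\Phi(\hat\nu(D))$.
\end{lem}

\begin{proof}
Put $s=x+y$ and orient $\Gamma$ so that $D$ lies on its left. For every Borel map $\xi:\Gamma\to K$,
\begin{equation}\label{calib}
L(\Gamma)\ge\int_\Gamma e^{-s}(\xi_1\,dy-\xi_2\,dx).
\end{equation}

{\bf Case 1.} Suppose $\Gamma$ misses one of the axes, say $\{x=0\}$. Then so does $\overline D$. For $\xi=-\alpha e_1$, Green's formula turns \eqref{calib} into $L(\Gamma)\ge\alpha\nu(D)$. This suffices, since $\Phi(v)\le\alpha v$. For the other axis use $\xi=-\alpha e_2$.

{\bf Case 2.} Suppose $\Gamma$ runs from $(x_0,0)$ to $(0,y_0)$. Choose $\lambda$ so that $T=T(\lambda)$ is the maximum of $s$ on $\Gamma$. Put $C=C(\lambda)$ and $\sigma=\sigma(s):=Ce^s-\lambda$. Then $\sigma(T)=M$, and $\sigma(0)\ge0$ by Lemma \ref{lem_C}(ii).

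Cut $\Gamma$ at a point where $s=T$. On the first part take $\xi=(\sigma-b(\sigma),b(\sigma))$, and on the second take $\xi=(a(\sigma),\sigma-a(\sigma))$. The form $\xi_1\,dy-\xi_2\,dx$ becomes, respectively,
\[
\sigma\,dy-b(\sigma)\,ds\qquad\text{and}\qquad\sigma\,dy-(\sigma-a(\sigma))\,ds.
\]
As $\partial_x(\sigma e^{-s})=\lambda e^{-s}$, Green's formula gives $\int_\Gamma\sigma e^{-s}dy=\lambda\nu(D)+\int_0^{y_0}\sigma e^{-s}ds$. Using $e^{-s}ds=C(\lambda+\sigma)^{-2}d\sigma$, we obtain
\begin{align}
L(\Gamma)&\ge\lambda\nu(D)+\int_0^T\sigma e^{-s}ds-\int_{x_0}^Tb(\sigma)e^{-s}ds-\int_{y_0}^Ta(\sigma)e^{-s}ds\notag\\
&\ge\lambda\nu(D)+CT-\lambda+\frac{\lambda C}{\lambda+M}-C\int_\alpha^M\frac{a(\sigma)+b(\sigma)}{(\lambda+\sigma)^2}\,d\sigma\notag\\
&=C(\lambda)-\lambda\big(1-\nu(D)\big).\label{chain}
\end{align}
If $\lambda\le0$, this is at least $C(\lambda)-\lambda\hat\nu(D)$. By Lemma \ref{lem_C} it is at least $C(-\lambda)+\lambda\nu(D)$ if $0<\lambda\le\alpha$, and at least $\alpha\nu(D)$ if $\lambda>\alpha$. None of these numbers is less than $\Phi(\hat\nu(D))$.
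\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_plane}]
Let $f:\R^2\to[0,1]$ be smooth with compact support. By Sard's theorem, almost every $u\in(0,1)$ differs from $f(0)$ and is a regular value of $f$ and of its restrictions to the axes. For such $u$, the set $\{f=u\}\cap\Rp$ consists of finitely many disjoint curves $\Gamma_i$ as in Lemma \ref{lem_curve}. Up to a null set, $\{f>u\}\cap\Rp$ is the symmetric difference of the corresponding regions.

The function $\hat\nu$ is subadditive under symmetric differences. The formula in \eqref{isoper} defines a concave non-decreasing function $\Phi$ on $[0,\infty)$ with $\Phi(0)=0$, so $\Phi$ is subadditive too. Hence $\sum_iL(\Gamma_i)\ge\Phi(\hat\nu(\{f>u\}))$, and the coarea formula gives
\[
\int\|\nabla f\|_*\,d\nu\ge\int_0^1\Phi\big(\hat\nu(\{f>u\})\big)\,du.
\]
Letting $f\to\ind_A$ and using \eqref{relax}, we get \eqref{isoper}. It remains to exhibit the cases of equality.

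{\bf Case 1.} Suppose the minimum is attained at $\lambda>-\alpha$. Then $C'(\lambda)=v$; for $\lambda=0$ this follows from $\frac12\le C'(0)\le v$. Keep the notation $T$, $C$, $\sigma(s)$ of the previous proof. From $C-\lambda v\le\alpha v$ we get $\sigma(0)<\alpha$. Put
\[
X(s):=\int_0^sa'(\sigma(r))\,dr,\qquad Y(s):=\int_0^sb'(\sigma(r))\,dr.
\]
The function $s-X(s)-Y(s)$ is concave and equals $s$ near $0$. By \eqref{T_alt} its value at $T$ is $w/(\lambda+M)\ge0$, so it is positive on $(0,T)$. Integrating by parts and then differentiating \eqref{T_alt}, we find
\begin{align*}
1-\nu(D_\lambda)&=(1+T)e^{-T}+\int_0^T(X+Y)e^{-s}ds\\
&=\Big(1+\frac w{\lambda+M}\Big)e^{-T}+C\int_\alpha^M\frac{a'+b'}{(\lambda+\sigma)^2}\,d\sigma=C'(\lambda)=v.
\end{align*}

Define $x_0,y_0$ by $\sigma(x_0)=\|e_1\|^{-1}$ and $\sigma(y_0)=\|e_2\|^{-1}$. The relative boundary $\Gamma$ of $D_\lambda$ is a convex arc, so $\nu^+(D_\lambda)=\nu^+(D_\lambda^c)=L(\Gamma)$. It has three pieces, some possibly degenerate: the curve $(s-Y(s),Y(s))$ for $x_0\le s\le T$, a segment of the line $s=T$, and the curve $(X(s),s-X(s))$ for $y_0\le s\le T$.

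Almost everywhere on the first piece the outer normal is a positive multiple of $(b'(\sigma),b'(\sigma)-1)$, which is an outer normal of $K$ at $(\sigma-b(\sigma),b(\sigma))$. The third piece is symmetric. If the second piece is non-degenerate, then $w>0$, so the line $x+y=M$ supports $K$. Thus \eqref{calib} is an equality for our field $\xi$. The second inequality in \eqref{chain} is an equality as well, because $b$ vanishes below $\sigma(x_0)$ and $a$ below $\sigma(y_0)$. Hence $L(\Gamma)=C-\lambda v=\Phi(v)$.

{\bf Case 2.} Suppose the minimum is attained at $-\alpha$. Then $\Phi(v)=\alpha v$ and $C(\lambda)\ge(\lambda+\alpha)v$ on $[-\alpha,0]$, which excludes $M=\alpha$. Let $\kappa:=b'(\alpha+)$. By \eqref{T_alt}, $C(\lambda)=O((\lambda+\alpha)^\kappa)$ as $\lambda\downarrow-\alpha$, so $\kappa\le1$. By \eqref{b_low}, $\kappa\ge\frac12\ge v$. Take $z\ge0$ with $\kappa e^{-z}=v$. The set
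\[
\{(x,y)\in\Rp:y\le\kappa(x+y-z)\}
\]
has measure $v$. The vector $(\kappa,\kappa-1)$ is an outer normal of $K$ at $\alpha e_1$, so its dual norm is $\alpha\kappa$. Therefore this set and its complement have boundary measure $\alpha\kappa e^{-z}=\alpha v$.
\end{proof}

For the $\ell_p$-norm with $1<p<\infty$ we have $w=0$ and $a=b$. The formula in Corollary \ref{cor_p} is \eqref{T_alt} after the substitution $u=b(\sigma)$. Since $a'(1+)+b'(1+)=2$, we have $C(\lambda)=O((\lambda+1)^2)$ near $-1$. So Case 2 does not occur, and the corollary follows.

\section{Proof of Theorem \ref{thm_stab}}\label{sec_stab}

Now $n\ge2$ is arbitrary and $\|\cdot\|_*=\|\cdot\|_\infty$. If $\mu$ has density $\rho(\|x\|_1)$, then $\|x\|_1$ has density $g(r):=r^{n-1}\rho(r)/(n-1)!$. Wherever $g$ is continuous, $g(r)$ is the boundary measure of the simplex of radius $r$ and of its complement. For $\mu=\nu$ we write $\gamma$ for $g$ and $P$ for $P_\nu$. Since $\gamma(n-1+y)>\gamma(n-1-y)$ for $y>0$, the median of $\gamma$ exceeds its mode $n-1$.

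We use standard facts on functions of bounded variation \cite[Chapter 3]{AFP}. Reflection and mollification show that
\[
P(A)=\int_{(0,\infty)^n}e^{-\|x\|_1}\,d\|D\ind_A\|_\infty.
\]
In particular $P$ is lower semicontinuous and its sublevel sets are compact in $L^1(\nu)$. When dealing with $P$ we identify sets which differ by a null set.

Let $\Delta:=\{\theta\in\R_+^n:\|\theta\|_1=1\}$ carry the normalised Lebesgue measure, denoted by $|\cdot|$ or $d\theta$. Put
\[
p_A(r):=|\{\theta\in\Delta:r\theta\in A\}|,\qquad\eta(p):=-p\log p.
\]

\begin{lem}\label{lem_slice}
Let $\rho$ be positive and of class $C^1$ on $[0,R]$. Let $\chi:[0,R]\to[-1,1]$ be of class $C^1$, with $\chi(R)=0$. Then, for $p=p_A$,
\[
P_\mu(A)\ge\int_0^Rp\,(\chi g)'\,dr+\int_0^R\frac{(1+\chi)\eta(p)+(1-\chi)\eta(1-p)}{2r}\,g\,dr.
\]
\end{lem}

\begin{proof}
Let $f:\R^n\to[0,1]$ be smooth and fix $r>0$. For $\theta\in\Delta$ put
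\[
F(\theta):=f(r\theta),\qquad G(\theta):=r\big(\|\nabla f(r\theta)\|_\infty+\langle\nabla f(r\theta),\theta\rangle\big)\ge0,
\]
and let $p_u:=|\{F>u\}|$. If $\theta=(1-s)\theta_0+s\theta_1$ with $\theta_0,\theta_1\in\Delta$ and $0<s\le\frac12$, then $\theta_0-\theta=\frac s{1-s}(\theta-\theta_1)$. Hence $F(\theta_0)\le F(\theta)+sG(\theta)+c_0s^2$, where $c_0\ge0$ depends only on $f$ and $r$. In other words,
\[
(1-s)\{F>u\}+s\Delta\subset\{F+sG+c_0s^2>u\}.
\]
By the Brunn--Minkowski inequality, the set on the left has measure at least $p_u^{1-s}\ge p_u+s\eta(p_u)$. Integrating over $u\in(0,1)$ and letting $s\to0$, we get $\int G\,d\theta\ge\int_0^1\eta(p_u)\,du$.

Apply this to $f$ and to $1-f$, and write $\bar f(r):=\int f(r\theta)\,d\theta$. We obtain
\[
\int\|\nabla f(r\theta)\|_\infty d\theta\ge\max\Big\{-\bar f'+\frac1r\int_0^1\eta(p_u)\,du,\ \ \bar f'+\frac1r\int_0^1\eta(1-p_u)\,du\Big\}.
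\]
Average the two bounds with weights $(1+\chi)/2$ and $(1-\chi)/2$, and integrate against $g$. As $g(0)=0$, we have $-\int_0^R\chi g\bar f'=\int_0^R\bar f(\chi g)'$. When $f\to\ind_A$ in $L^1(\mu)$, along a subsequence $\bar f(r)$ and $p_u$ tend to $p(r)$ for almost every $r$ and all $u\in(0,1)$. Fatou's lemma completes the proof.
\end{proof}

The logarithm in $\eta$ makes small deviations far from the boundary of a simplex expensive. This gives the local form of \eqref{stab}.

\begin{lem}\label{lem_local}
Let $\frac12\le v<1$ and let $\mu_N$ be $(1/N)$-exponential, with radial density $g_N$. Let $B_N$ be the simplex with $\mu_N(B_N)=v$, and $t_N$ its radius. Suppose $\mu_N(A_N)=v$ and $d_N:=\mu_N(A_N\triangle B_N)\to0$. Then there is $c>0$ such that for all large $N$,
\[
P_{\mu_N}(A_N)\ge g_N(t_N)+c\,d_N.
\]
\end{lem}

\begin{proof}
We have $t_N\to t$, where $\int_0^t\gamma=v$. Since $t>n-1$, the number $\lambda:=\gamma'(t)/\gamma(t)$ lies in $(-1,0)$. Put $R:=t+1$, $Z:=(\frac16,R)$ and $p_N:=p_{A_N}$. We may discard the indices for which $P_{\mu_N}(A_N)>g_N(t_N)+d_N$. Lemma \ref{lem_slice}, applied to all $\chi$ supported in $Z$, then gives
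\[
\int_Zg_N\,d|Dp_N|\le\gamma(t)+o(1).
\]

Take $p_N$ right-continuous on $Z$. As $p_N\to\ind_{[0,t]}$ in $L^1(Z)$, there are $r_N<r_N'$, both tending to $t$, with $p_N(r_N)\to1$ and $p_N(r_N')\to0$. This drop contributes $\gamma(t)-o(1)$ to the last integral. So the variation of $p_N$ on $Z\setminus(r_N,r_N']$ and its positive variation on $Z$ both tend to $0$. Consequently $p_N\to\ind_{[0,t]}$ uniformly on $Z$ outside any neighbourhood of $t$, and $s_N:=\inf\{r\in Z:p_N(r)<\frac12\}$ tends to $t$. Moreover, for large $N$,
\[
e_N:=p_N-\ind_{[0,s_N]}\quad\text{satisfies}\quad|e_N|\le\tfrac23\ \text{ a.e. on }Z.
\]
Let $\delta_N:=\int_0^\infty|e_N|g_N$. The constraint on the measure reads $\int_0^\infty e_Ng_N=\int_{s_N}^{t_N}g_N$. Hence $|\int_{s_N}^{t_N}g_N|\le\delta_N$ and $d_N\le2\delta_N$.

Now fix a smooth $\chi$ which equals $-\frac12$ on $[0,\frac16]$, vanishes near $R$, equals $1$ on a short closed interval centred at $t$, and satisfies $|\chi|<1$ off that interval. On $(0,R]$ put
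\[
h_N:=\frac{(\chi g_N)'}{g_N}-\lambda,\qquad
\mathcal L_N:=\frac{(1+\chi)\eta(p_N)+(1-\chi)\eta(1-p_N)}{2r}.
\]
Beyond $R$ put $h_N:=-\lambda$ and $\mathcal L_N:=0$. On $Z$ the functions $h_N$ converge uniformly to a continuous function, which equals $\gamma'/\gamma-\lambda$ where $\chi=1$. So if the interval was chosen short enough, it has an open neighbourhood $U\subset Z$ on which $|h_N|\le1/(6r)$ for large $N$. By Lemma \ref{lem_slice},
\begin{equation}\label{local}
P_{\mu_N}(A_N)\ge g_N(t_N)-\int_{s_N}^{t_N}h_Ng_N+\int_0^\infty(e_Nh_N+\mathcal L_N)g_N.
\end{equation}
The middle term is at most $o(1)\delta_N$ in absolute value.

It remains to see that $e_Nh_N+\mathcal L_N\ge c_1|e_N|$ for some $c_1>0$ and all large $N$.
\begin{itemize}
\item On $(0,\frac16]$ we have $e_N\le0$ and $h_N\le2-\frac1{2r}\le-1$.
\item On $(R,\infty)$ we have $e_N\ge0$ and $h_N=|\lambda|$.
\item On $U$ we have $\mathcal L_N\ge p_N(1-p_N)/r\ge|e_N|/(3r)$, while $|h_N|\le1/(6r)$.
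\item On $Z\setminus U$ the $h_N$ are uniformly bounded, $\mathcal L_N\ge c_2\,\eta(|e_N|)$ with a fixed $c_2>0$, and $e_N\to0$ uniformly.
\end{itemize}
Thus \eqref{local} gives $P_{\mu_N}(A_N)\ge g_N(t_N)+(c_1-o(1))\delta_N$.
\end{proof}

We say that $A$ is \emph{monotone of type} $(k,l)$, where $k+l=n$, if $\ind_A$ is non-increasing in $k$ variables and non-decreasing in the other $l$, in the sense of distributions on $(0,\infty)^n$.

For real $k,l\ge0$ with $k+l>0$, let $f_{k,l}$ and $F_{k,l}$ be the density and the distribution function of the difference of independent gamma variables of scale $1$ and shapes $k$ and $l$. Put $I_{k,l}:=f_{k,l}\circ F_{k,l}^{-1}$ on $(0,1)$ and $I_{k,l}(0)=I_{k,l}(1):=0$. For integer $k,l$ the density is log-concave, so $I_{k,l}$ is concave. Also $I_{k,l}(v)=I_{l,k}(1-v)$.

The next lemma is a continuous relative of the compression arguments of \cite{BL}. Its one-dimensional step is akin to the theorem of Lewis and Thompson \cite{LT} that convolution with a log-concave density preserves the dispersive order.

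\begin{lem}\label{lem_mon}
If $A$ is monotone of type $(k,l)$ and $v:=\nu(A)\in(0,1)$, then $P(A)\ge I_{k,l}(v)$. If $l=0$ and equality holds, then $A$ is a simplex.
\end{lem}

\begin{proof}
We use induction on the dimension, starting from the obvious case $n=1$. Passing to the complement and permuting variables if necessary, assume that $\ind_A$ is non-increasing in the last variable $z$. Let $u(z)$ be the exponential measure of the section $A_z$; we take the non-increasing version of $u$. Put $F:=F_{k-1,l}$ and $I:=I_{k-1,l}$. Slicing and the induction hypothesis give, for every Borel $Z\subset(0,\infty)$,
\begin{align}
P(A)&\ge\int_ZP(A_z)e^{-z}dz+\int_{(0,\infty)\setminus Z}e^{-z}d|Du|\notag\\
&\ge\int_ZI(u)e^{-z}dz+\int_{(0,\infty)\setminus Z}e^{-z}d|Du|.\label{sections}
\end{align}
Let $t:=F_{k,l}^{-1}(v)$ and $u_*(z):=F(t-z)$. Then $\int u_*e^{-z}dz=v=\int ue^{-z}dz$ and $-u_*'=I(u_*)$ almost everywhere. With $u_*$ in place of $u$, the last line of \eqref{sections} equals $I_{k,l}(v)$ for every $Z$.

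{\bf Case 1.} Suppose $u(0+)\ge u_*(0)$. For $Z=\emptyset$ we get
\[
P(A)\ge u(0+)-v\ge u_*(0)-v=I_{k,l}(v).
\]
If $l=0$ and equality holds, then $u(0+)=u_*(0)$, and $|Du|\ge I(u)\,dz$ because no other $Z$ gives a larger bound. So $F^{-1}(u(z))+z$ is non-increasing as long as $u>0$. Thus $u\le u_*$, and hence $u=u_*$. Taking $Z=(0,\infty)$ and using the induction hypothesis, we see that almost every $A_z$ is the simplex of radius $(t-z)_+$.

{\bf Case 2.} Suppose $u(0+)<u_*(0)$. The function $V(z):=\int_0^z(u-u_*)e^{-s}ds$ is negative on some interval $Z=(0,z_0)$ with $z_0\le\infty$ and $V(z_0)=0$. Since $u$ and $u_*$ are non-increasing, the Hardy--Littlewood--P\'olya majorisation inequality gives
\begin{equation}\label{major}
\int_ZI(u)e^{-z}dz\ge\int_ZI(u_*)e^{-z}dz.
\end{equation}
(If $I$ jumps at an endpoint, approximate it from below by continuous concave functions.) If $z_0<\infty$, then $u(z_0-)\ge u_*(z_0)$, and so
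\[
\int_{[z_0,\infty)}e^{-z}d|Du|=u(z_0-)e^{-z_0}-\int_{z_0}^\infty ue^{-z}dz\ge\int_{z_0}^\infty|u_*'|e^{-z}dz.
\]
This proves $P(A)\ge I_{k,l}(v)$.

We check that for $l=0$ the inequality is strict in this case. If $n\ge3$, then $I$ is strictly concave, so \eqref{major} is strict. If $n=2$, then $I(u)=\ind_{\{u>0\}}-u$. Equality in \eqref{major} would force $Z\cap\{u>0\}=(0,z_1)$ up to a point, where $z_1:=\min\{z_0,t\}$. Equality in the lemma would also force $|Du|\le I(u)\,dz$ on $Z$, and $u(z_0-)=u_*(z_0)$ if $z_0<\infty$. Then $u(z_1-)=u_*(z_1)$, and $F^{-1}(u(z))+z$ is non-decreasing on $(0,z_1)$. Hence $u\le u_*$ on $Z$, which contradicts $V(z_0)=0$.
\end{proof}

To compare the different types we need some information on the shape of $f_{k,l}$. General properties of these densities, including the differential equation used below, can be found in \cite{KT,For}.

\begin{lem}\label{lem_shape}
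Let $k,l\ge1$ be integers with $k+l=n\ge3$. Put $f:=f_{k,l}$, $\psi:=f'/f$ and $E:=\psi'+(1+\psi)^2/(n-1)$.
\begin{enumerate}
\item[(i)] If $k\ge l$, then $f$ has a unique point of maximum $m$, and we have $F_{k,l}(m)\le\frac12$ and $f(m)>\max\gamma$.
\item[(ii)] If $-1<\psi(x)<0$, then $f$ is of class $C^2$ near $x$ and $E(x)<0$.
\end{enumerate}
\end{lem}

\begin{proof}
At first we allow real $k\ge1$ and $l>0$ with $k+l=n$. Put $j:=k-l$. The characteristic function $(1-i\tau)^{-k}(1+i\tau)^{-l}$ has modulus $(1+\tau^2)^{-n/2}$. So the positive function $f$ is of class $C^{n-2}$, and $f,f'$ vanish at infinity. Differentiating the characteristic function gives $xf''=(n-2)f'+(x-j)f$. Thus $f$ is smooth away from $0$ and, with $S:=f''/f=\psi'+\psi^2$,
\begin{equation}\label{ode}
(n-2)\psi(x)=j+x\big(S(x)-1\big)\quad(x\ne0),\qquad(n-2)\psi(0)=j.
\end{equation}
The second equality holds because $f'$ is bounded near $0$. Let $q:=1+\psi$. Differentiating \eqref{ode}, we find that at every zero $x\neq0$ of $E$,
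\[
xE'=2q\Big(1-\frac{n-2}{n-1}\,q\Big)\Big(1-\frac{xq}{n-1}\Big).
\]

The function $q$ is the logarithmic derivative of
\[
e^xf(x)=\mathrm{const}\cdot\int_{\max\{0,-x\}}^\infty(x+s)^{k-1}s^{l-1}e^{-2s}ds.
\]
Hence $q\ge0$ and $xq\le k-1<n-1$. Therefore, for $x\neq0$,
\begin{equation}\label{cross}
E(x)=0\ \text{ and }\ -1<\psi(x)\le0\quad\Longrightarrow\quad xE'(x)>0.
\end{equation}
If $k=1$, then $q(x)>0$ exactly when $x<0$. If $k>1$, then $q>0$ everywhere, and $xq\to k-1$ and $x^2q'\to1-k$ as $x\to\infty$. In this case $E<0$ for large $x$, and we let $x_*\ge0$ be the least number such that $E<0$ on $(x_*,\infty)$. On that half-line $\psi$ decreases strictly to $-1$. If $x_*>0$, then $E(x_*)=0\ge E'(x_*)$, so \eqref{cross} gives $\psi(x_*)>0$.

Let $j>0$. Then $k>1$, and by \eqref{ode} we have $\psi(x_*)>0$ also when $x_*=0$. So $\psi$ has exactly one zero $m$ in $(x_*,\infty)$. We claim that
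\begin{equation}\label{skew}
f(m-y)<f(m+y)<f(m)\qquad\text{for }y>0.
\end{equation}
Only the first inequality needs proof. Differentiating \eqref{ode} twice gives
\[
xS''-(n-4)S'=-2(n-2)\psi\psi'<0\qquad\text{on }(m,\infty),
\]
so $x^{4-n}S'$ decreases strictly there. If it were ever non-positive, $S$ would tend to $-\infty$, because $n\ge3$. But $S\to1$ by \eqref{ode}. Hence $S$ increases strictly on $[m,\infty)$.

Consider
\[
W(y):=f(m+y)f(m-y)\big(\psi(m+y)+\psi(m-y)\big).
\]
It vanishes at $0$ and at infinity, and for $0<y\ne m$,
\[
W'(y)=f(m+y)f(m-y)\big(S(m+y)-S(m-y)\big).
\]
If $W$ is not positive on $(0,\infty)$, it has a non-positive minimum at some $y>0$. There either $y=m$ or $S(m-y)=S(m+y)$. In both cases \eqref{ode}, used at $m$ and $m\pm y$, gives
\[
(n-2)\big(\psi(m+y)+\psi(m-y)\big)=2m\big(S(m+y)-S(m)\big)>0,
\]
a contradiction. So $W>0$, the ratio $f(m+y)/f(m-y)$ increases, and \eqref{skew} follows. In particular $m$ is the unique point of maximum and $F_{k,l}(m)<\frac12$.

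Now vary $j$ with $n$ fixed. The logarithmic derivative of the characteristic function with respect to $j$ is $i\arctan\tau=i\int_0^\infty\sin(\tau y)e^{-y}y^{-1}dy$. Hence
\[
\partial_jf(x)=\frac12\int_0^\infty\big(f(x-y)-f(x+y)\big)\frac{e^{-y}}y\,dy.
\]
By \eqref{skew} this is negative at $x=m$. So at each $j\in(0,n)$, a small decrease of $j$ strictly increases $\max f$. By Fourier inversion $\max f$ is continuous in $j\in[0,n]$, and thus it is strictly decreasing. For $j=n$ we have $f=\gamma$.

From now on $k,l$ are integers, so $\psi$ is non-increasing. If $j>0$, we have proved (i), and (ii) holds because $\psi(x)<0$ implies $x>m>x_*$.

If $j\le0$ and $k>1$, then $\psi\le0$ on $[0,\infty)$, so $x_*=0$. For $j=0$ the density is even, and both claims follow with $m=0$.

Finally let $j<0$. By reflection, $f$ has its maximum at some $m<0$, and $E(m)=\psi'(m)+1/(n-1)<0$. A first zero of $E$ in $(m,0)$ would contradict \eqref{cross}, so $E<0$ on $[m,0)$. If $k=1$, no $x\ge0$ occurs in (ii). If $k>1$, only $x=0$ is left. Then $n\ge5$ and $f\in C^3$, so the derivation of \eqref{cross} is valid at $0$ too, and it excludes $E(0)=0$.
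\end{proof}

\begin{lem}\label{lem_comp}
Let $k\ge0$ and $l\ge1$ be integers with $k+l=n\ge2$, and let $\frac12\le v<1$. Then $I_{k,l}(v)>I_{n,0}(v)$, unless $k=0$ and $v=\frac12$.
\end{lem}

\begin{proof}
Put $I:=I_{k,l}$ and $J:=I_{n,0}$. A direct calculation gives
\[
J'>-1,\qquad JJ''=-\frac{(1+J')^2}{n-1},
\]
and $J'<0$ on $[\frac12,1)$. If $k=l=1$, then $I(v)=1-v>J(v)$.

In the remaining cases we use the following observation: $I-J$ has no non-positive local minimum at a point of $(0,1)$ where $I'<0$ or $J'<0$. Indeed, at such a point $I'=J'\in(-1,0)$, and
\[
II''<-\frac{(1+I')^2}{n-1}=JJ''<0.
\]
For $k\ge1$ this is Lemma \ref{lem_shape}(ii), because $I'=\psi$ and $II''=\psi'$ at corresponding points. For $k=0$ it follows from $II''=-(1-I')^2/(n-1)$. As $0<I\le J$, we get $I''<J''$, which is impossible at a minimum.

Recall that $I(1)=J(1)=0$. If $k\ge l$, put $v_0:=F_{k,l}(m)\le\frac12$. By Lemma \ref{lem_shape}(i) we have $I(v_0)>J(v_0)$, and $I'<0$ on $(v_0,1)$. The observation gives $I>J$ on $[v_0,1)$.

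If $k<l$, then $I(\frac12)=I_{l,k}(\frac12)\ge J(\frac12)$, with strict inequality for $k\ge1$. Now apply the observation on $[\frac12,1]$.
\end{proof}

We can now identify all minimisers for $\nu$. The proof borrows two devices from the theory of phase transitions: localised minimisation, from Kohn and Sternberg \cite{KS}, and testing the second variation with the two parts of a partial derivative, as in Gurtin and Matano \cite{GM}.

\begin{lem}\label{lem_unique}
Let $\frac12\le v<1$ and $\int_0^t\gamma=v$. The minimum of $P$ over sets of measure $v$ is $\gamma(t)$. It is attained only by the simplex of radius $t$ and, if $v=\frac12$, by its complement.
\end{lem}

\begin{proof}
The minimum $P_0$ exists by compactness. The sets listed in the statement have $P=\gamma(t)$, so $P_0\le\gamma(t)$. Let $\mathcal M\subset L^1(\nu)$ consist of the indicators of the minimisers which are not listed, and suppose $\mathcal M\ne\emptyset$. Apply Lemma \ref{lem_local} with $\mu_N=\nu$, also to complements if $v=\frac12$. It shows that $\mathcal M$ has distance $2\delta>0$ from the listed sets. We will find a monotone set in $\mathcal M$.

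Choose smooth compactly supported $\phi_N:\R^n\to[0,1]$ which converge to an element of $\mathcal M$ and satisfy $\int\|\nabla\phi_N\|_\infty d\nu\to P_0$. Let $\Psi(u):=u^2(1-u)^2/(1+u^2)$. Its second derivative is bounded, and it dominates a positive multiple of $\operatorname{dist}(u,\{0,1\})^2$. Pick $\Lambda_N\to\infty$ with $\Lambda_N\int\Psi(\phi_N)\,d\nu\to0$.

Let $H_N$ be a radial mollification of $\|\cdot\|_\infty$ plus a positive multiple of $\|\cdot\|_2^2$, with both parameters so small that $\int H_N(\nabla\phi_N)\,d\nu\to P_0$. Then $H_N\ge\|\cdot\|_\infty$. Moreover $H_N$ is smooth, uniformly convex and even in each variable, and it has a bounded Hessian.

On $Q_N:=(0,N)^n$ let $\omega_N(x):=\prod_ie^{-V(x_i)}$, where $V(s):=s+s^2/N^3$. The ratio of $\omega_N$ to the density of $\nu$ lies in $[e^{-n/N},1]$. Minimise
\[
\mathcal E_N(f):=\int_{Q_N}\big(H_N(\nabla f)+\Lambda_N\Psi(f)\big)\omega_N\,dx
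\]
over those $f\in H^1(Q_N)$ which satisfy $\int_{Q_N}(f-\phi_N)\omega_N=0$ and whose extension by zero is within $L^1(\nu)$-distance $\delta$ of $\mathcal M$. For large $N$ the function $\phi_N$ is admissible. So the direct method gives a minimiser $f_N$, and $\limsup\mathcal E_N(f_N)\le P_0$.

By compactness in $BV_{\rm loc}$ and the bound on the term with $\Psi$, a subsequence of $(f_N)$ converges in $L^1(\nu)$ to some $\ind_A$, with $\nu(A)=v$ and $P(A)\le P_0$. This minimiser is within distance $\delta$ of $\mathcal M$, so it belongs to $\mathcal M$. Consequently the distance constraint is inactive for large $N$ in the subsequence.

Fix such an $N$ and drop it from the notation. There is a constant $\kappa$ such that
\begin{equation}\label{euler}
\int_Q\big(\langle\nabla H(\nabla f),\nabla\zeta\rangle+(\Lambda\Psi'(f)-\kappa)\zeta\big)\omega=0\qquad\text{for all }\zeta\in H^1(Q).
\end{equation}
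Moreover the form
\[
\mathcal Q(\zeta_1,\zeta_2):=\int_Q\big(\langle\nabla^2H(\nabla f)\nabla\zeta_1,\nabla\zeta_2\rangle+\Lambda\Psi''(f)\zeta_1\zeta_2\big)\omega
\]
satisfies $\mathcal Q(\zeta,\zeta)\ge0$ whenever $\int_Q\zeta\omega=0$.

Reflect $f$ and $\omega$ evenly in the faces of $Q$. As $H$ is even in each variable, we get a weak solution on $\R^n$ of a uniformly elliptic equation with a positive Lipschitz weight. Difference quotients show that it belongs to $H^2_{\rm loc}$. So $w:=\partial_if$ lies in $H^1(Q)$. Being odd across the faces $x_i=0$ and $x_i=N$, it has zero trace on them.

Let $\zeta$ be smooth on $\overline Q$ and vanish near these two faces. Test \eqref{euler} with $\tilde\zeta:=\omega^{-1}\partial_i(\omega\zeta)$, for which $\omega\nabla\tilde\zeta=\partial_i(\omega\nabla\zeta)-V''\omega\zeta e_i$. Integration by parts in $x_i$ gives
\[
\mathcal Q(w,\zeta)=-\frac2{N^3}\int_Q(\partial_iH)(\nabla f)\,\zeta\,\omega.
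\]
By density this holds also for $\zeta=w_+$ and $\zeta=w_-$. The function $(\partial_iH)(\nabla f)$ has the same sign as $w$, and $\mathcal Q(w_+,w_-)=0$. If both $w_+$ and $w_-$ were non-zero, $\mathcal Q$ would therefore be negative definite on their span. This is impossible, since the span contains a non-zero $\zeta$ with $\int_Q\zeta\omega=0$.

Thus each $f_N$ is monotone in each variable, and so $A$ is monotone of some type $(k,l)$. By Lemma \ref{lem_mon},
\[
I_{k,l}(v)\le P(A)\le\gamma(t)=I_{n,0}(v).
\]
Lemma \ref{lem_comp} forces $l=0$, or else $k=0$ and $v=\frac12$. The equality case of Lemma \ref{lem_mon}, applied to $A$ or to $A^c$, shows that $A$ is a listed set. This contradicts $\ind_A\in\mathcal M$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_stab}]
By \eqref{relax} it is enough to prove \eqref{stab} with $P_\mu(A)$ in place of $\mu^+(A)$, and we may assume $v\ge\frac12$. Suppose this fails with $\eps=c=1/N$ for all large $N$. In the notation of Lemma \ref{lem_local}, we get $(1/N)$-exponential measures $\mu_N$ and sets $A_N$ with $\mu_N(A_N)=v$ such that
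\begin{equation}\label{contra}
P_{\mu_N}(A_N)<g_N(t_N)+\frac1N\,\mu_N(A_N\triangle B_N).
\end{equation}
If $v=\frac12$, then \eqref{contra} holds for both $A_N$ and $A_N^c$, by the choice of $B$ in the theorem.

The densities of $\mu_N$ converge to that of $\nu$ locally uniformly, hence also in $L^1$. By compactness in $BV_{\rm loc}$ and lower semicontinuity, a subsequence of $(A_N)$ converges in $L^1(\nu)$ to a set $A$ with $\nu(A)=v$ and $P(A)\le\gamma(t)$, where $\int_0^t\gamma=v$. By Lemma \ref{lem_unique}, $A$ is the simplex of radius $t$, possibly after passing to complements when $v=\frac12$. Therefore $\mu_N(A_N\triangle B_N)\to0$ along the subsequence, and \eqref{contra} contradicts Lemma \ref{lem_local}.
\end{proof}

\end{document}
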